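# Hiding a Proof in the Unseen: The Price of Tolerance in Interactive Proofs for Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

With the help of an untrusted prover, verifying that a distribution over $[N]$ is *close* to uniform takes about as many samples as testing that it is *exactly* uniform [Herman and Rothblum, STOC 2022]. Does a prover make such tolerance cheap for every property?

We show that it does not. For every constant $\gamma>0$, we construct a property that has an interactive proof with $\mathrm{polylog}\,N$ samples and communication, for any constant proximity parameter. Yet a statistically sound proof system that accepts distributions $(1/\log N)$-close to the property, and rejects those that are $1/4$-far, must have $c\cdot s^4\ge N^{1-\gamma}$. Here $s$ counts the verifier's samples and $c$ counts the prover's bits. The bound is unconditional, and allows private coins and any number of rounds. The construction encodes a proof in the elements that are *missing* from the distribution's support.

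We also show that, for every property, tolerance with a constant additional gap costs only a constant factor in samples, if $\widetilde O(N)$ more bits may be sent. If the verifier has size $\mathrm{poly}(N)$ and computational soundness suffices, then collision-resistant hashing and private information retrieval reduce this overhead to $\mathrm{poly}(\kappa,\log N)$ bits per sample, where $\kappa$ is the security parameter.

## 1 Introduction

Suppose that a verifier, holding a few samples from an unknown distribution $D$ over $[N]$, can be convinced by an untrusted prover that $D$ has some property. What happens if $D$ is slightly contaminated? Can the prover still show, at a similar cost, that $D$ is close to having the property?

Without a prover, tolerance can be expensive. Testing uniformity takes $\Theta(\sqrt N)$ samples [Pan08], whereas approximating the distance from uniform takes $\Theta(N/\log N)$ samples [VV11]. Herman and Rothblum [HR22] defined tolerant interactive proofs for distributions and showed that a prover closes this gap. In their protocol, closeness to any label-invariant property is verified with $\widetilde O(\sqrt N)$ samples and communication.

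This suggests that tolerance might always be cheap in the presence of a prover, who knows which part of $D$ is noise. We ask whether this is so: *can every efficient proof system for a distribution property be turned into an efficient tolerant one?*

### 1.1 Our Results

A *non-tolerant* proof system with proximity $\varepsilon$ accepts distributions in the property and rejects those that are $\varepsilon$-far from it. An *$(\varepsilon_c,\varepsilon_f)$-tolerant* system accepts distributions that are $\varepsilon_c$-close and rejects those that are $\varepsilon_f$-far. Soundness is statistical unless we say otherwise. Our main result separates the two notions.

**Theorem 1.1 (Main result).** *Fix a constant $\gamma\in(0,1)$. For every sufficiently large $N$ and every $\alpha\in[1/\log N,\,1/5]$, there is a property $\Pi$ of distributions over $[N]$ such that:*

- ***Non-tolerant verification is cheap.*** *For every $\varepsilon\in(0,1)$, $\Pi$ has a proof system with proximity $\varepsilon$ that uses $O(1/(\alpha\varepsilon^2))$ samples and $\mathrm{polylog}(N)/\varepsilon^2$ bits of communication.*
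- ***Tolerant verification is expensive.*** *In any $(\alpha,1/4)$-tolerant proof system for $\Pi$, if the verifier draws at most $s\ge1$ samples and the prover sends at most $c\ge1$ bits, then $c\cdot s^4\ge N^{1-\gamma}$.*

The lower bound places no limit on the number of rounds, the length of the verifier's messages, or either party's running time. If $\alpha$ is constant, the non-tolerant verifier needs only a constant number of samples. If $\alpha=1/\log N$, a single property is hard for all constants $0<\varepsilon_c<\varepsilon_f\le1/4$.

#### 1.1.1 When Tolerance Is Cheap

The separation depends on three things: communication is counted, the cheating prover is unbounded, and the noise *adds* mass. Removing any one of them gives a general compiler.

**Theorem 1.2 (Making proofs tolerant).** *Let $\Pi$ be any property with a non-tolerant proof system that has proximity $\varepsilon$, $s\ge1$ samples and $c$ bits of total communication. Let $\varepsilon_c,\rho\in(0,1)$.*

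1. *$\Pi$ has an $(\varepsilon_c,\varepsilon_c+\varepsilon+\rho)$-tolerant proof system with $O(s+\rho^{-2})$ samples and $O(c+N\log(Ns/\rho))$ bits.*
2. *Suppose that $s$, $1/\rho$ and the verifier's circuit size are at most $\mathrm{poly}(N)$. Assume collision-resistant hashing and private information retrieval with security parameter $\kappa$ (Assumption 3.4). Then the communication in item 1 can be reduced to $O(c)+(s+\rho^{-2})\cdot\mathrm{poly}(\kappa,\log N)$, with soundness against provers of size $\mathrm{poly}(N)$.*
3. *There is a proof system with $O(s)$ samples and $O(c+s^2\log N)$ bits that rejects $(\varepsilon_c+\varepsilon)$-far distributions, and accepts $D$ whenever $P\ge(1-\varepsilon_c)D$ pointwise for some $P\in\Pi$.*

In item 3, $D$ arises from $P$ by removing mass and renormalizing. The lower bound of Theorem 1.1 already holds for the reverse relation, $D\ge(1-\alpha)P$, in which mass is added.

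Combining Theorem 1.1 with item 2, for $\varepsilon=\rho=1/100$, separates statistical from computational soundness.

**Corollary 1.3.** *Suppose Assumption 3.4 holds with $\kappa=\mathrm{polylog}\,N$. Then the tolerant problem of Theorem 1.1 can be verified with $\mathrm{polylog}\,N$ samples and communication, with soundness against provers of size $\mathrm{poly}(N)$. With statistical soundness, it requires $N^{\Omega(1)}$ samples or communication.*

#### 1.1.2 Further Remarks

**Optimal communication.** With polylogarithmically many samples, tolerant verification of our property takes $N^{1-\gamma-o(1)}$ bits. By Theorem 1.2(1), tolerance with a constant additional gap never adds more than $\widetilde O(N)$ bits. The separation is thus nearly the largest possible.

**Optimal noise level.** Moving a distribution by $\delta$ changes the law of $s$ samples by at most $s\delta$. After constant error reduction, every $s$-sample proof system therefore tolerates noise $\Omega(1/s)$. For our property, tolerance $\Omega(\alpha)$ is available at polylogarithmic cost, and a constant factor more makes the cost polynomial in $N$.

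**Limitations.** The property is built for the purpose, and it makes heavy use of the labels. We do not claim that the power of $s$ is optimal. The bound says nothing when $s\ge N^{1/4}$.

### 1.2 Wider Perspective

**Verifying distribution properties.** Chiesa and Gur [CG18] introduced the model, and showed that private-coin interaction can be exponentially cheaper than testing. Following [HR22], Herman and Rothblum obtained efficient provers [HR23], sublinear proofs for bounded-depth properties [HR24], and computationally sound protocols for efficiently decidable properties [HR25]. These works bound the cost for a whole class of properties. We compare the tolerant and non-tolerant costs of a single property, and we know of no earlier separation between them.

**The price of tolerance in testing.** Tolerant testing is due to Parnas, Ron and Rubinfeld [PRR06]. Its price for distributions is studied in [CJKL21], and is shown to be at most roughly quadratic for label-invariant properties in [CFG+21]. For strings, Fischer and Fortnow [FF06] separated tolerant from non-tolerant testing by appending a PCP of proximity to the input (see also [BFLR20]). That is the work closest to ours, and we take from it the idea that noise can erase a proof. As Section 2 explains, their construction itself fails for distributions.

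**Origins of the techniques.** Checking a prover's low-degree polynomial at a hidden point is a standard idea, used for retrieval by Raz [Raz09]. Selecting one polynomial from a list by its value at a random point comes from Sudan, Trevisan and Vadhan [STV01].

Kalai and Rothblum [KR15] proved lower bounds for proofs of proximity from cryptographic pseudorandomness. We instead use Gaussian interpolation of a smoothed maximum, in the manner of Chatterjee [Cha05]. Gaussians built from the Hadamard matrix also underlie the oracle separation of Raz and Tal [RT19]. Indistinguishability bounds for the acceptance functions of interactive proofs appear in recent work on relativization; see Oral and Podder [OP26].

In Theorem 1.2, the prover supplies a sampling corrector [CGR18]. Item 2 combines this with hash-tree commitments [Kil92] and hidden queries [BMW98].

## 2 Technical Overview

We start from a set $L\subseteq\{\pm1\}^n$ that has small nondeterministic circuits. It is chosen so that closeness of a string $f$ to $L$ is hard to verify from samples $(i,f_i)$. We want to plant in the distribution a proof that $f\in L$, so that a little noise destroys the proof.

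**A failed attempt.** Following [FF06], one could devote an $\alpha$ fraction of the mass to samples from a PCP. But a verifier with $s$ samples cannot tell this part of the distribution from a list of $O(s^2)$ draws from it. If the PCP is erased, the prover can send such a list in its place. This is item 3 of Theorem 1.2.

### 2.1 Writing the Proof in the Holes

We write the proof in elements that the verifier will never see. Begin with the uniform distribution on a set $W$, and delete an $O(\alpha)$ fraction of the elements, which we call *holes*. The pattern of holes encodes the PCP.

To read from the pattern, the verifier hides one of its samples inside a small subset of $W$, and asks the prover to name the holes in that subset. It rejects if its own sample is named. A prover who names many false holes is caught with probability $\Omega(\alpha)$. On the other hand, filling the holes takes only $O(\alpha)$ mass, and leaves no trace of the proof.

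The difficulty is that a NO instance must be *far* from the property. We must therefore reject even after a constant fraction of $W$ has been deleted, which is enough for many hole patterns to coexist. We use a Reed–Muller encoding to show that only $O(1/\alpha)$ patterns survive along any line. One evaluation at a random point then ties the prover to a single PCP.

### 2.2 The Lower Bound

We take $L$ to consist of the sign patterns of vectors with a sparse Walsh–Hadamard transform. YES instances come from a low-rank Gaussian vector, and NO instances come from a vector of independent Gaussians.

The optimal prover's success probability is an alternation of sums and maxima over the protocol tree. Replacing each maximum by an $\ell_\beta$ norm, with $\beta=10c$, changes it by a factor of at most $1.08$ and makes it smooth. The Hessian of the result is governed by the increments of a martingale, which tracks the posterior distribution of one of the verifier's samples.

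That sample has entropy at most $\ln N$, so the increments are small in total, however many rounds there are. The restricted isometry property then shows that this Hessian cannot exploit the difference between the two covariance matrices.

### 2.3 Organization of this Paper

Section 3 gives definitions and the results we cite. Section 4 derives the main result from two lemmas, which are proved in Sections 5 and 6. Section 7 proves Theorem 1.2.

## 3 Preliminaries

We write $\Delta_{SD}$ for statistical distance, and set $\Delta_{SD}(D,\Pi)=\inf_{P\in\Pi}\Delta_{SD}(D,P)$. We use the convention $\mathrm{sign}(0)=1$. The size of a circuit includes its inputs.

**Definition 3.1 (Proof systems [CG18, HR22]).** The verifier has private coins and private i.i.d. samples from $D$. The prover knows $D$. The protocol has finitely many possible transcripts, and the transcript so far determines who speaks next. An $(\varepsilon_c,\varepsilon_f)$-tolerant proof system satisfies:

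- **Completeness:** if $\Delta_{SD}(D,\Pi)\le\varepsilon_c$, some prover is accepted with probability at least $2/3$.
- **Soundness:** if $\Delta_{SD}(D,\Pi)\ge\varepsilon_f$, every prover is accepted with probability at most $1/3$.

In a non-tolerant system with proximity $\varepsilon$, we take $\varepsilon_f=\varepsilon$ and require completeness only for $D\in\Pi$.

**Theorem 3.2 (Short assignment testers [Din07, Section 9], building on [BS08]).** *There are constants $q_0$ and $\eta>0$ for which the following holds. For every satisfiable Boolean circuit $C$ of size $S$, there is a list of $S\cdot\mathrm{polylog}\,S$ constraints on the inputs of $C$ and on $S\cdot\mathrm{polylog}\,S$ auxiliary bits. Each constraint reads $q_0$ bits, and:*

- *Every input that satisfies $C$ extends to an assignment that satisfies all the constraints.*
- *If an input has relative Hamming distance $\delta$ from $C^{-1}(1)$, then every extension violates at least an $\eta\delta$ fraction of the constraints.*

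For $n$ a power of two, let $H$ be the symmetric $n\times n$ Walsh–Hadamard matrix, with entries $\pm1$.

**Theorem 3.3 (Restricted isometry [RV08]; see [FR13, Theorem 12.31]).** *There is a constant $C_0$ for which the following holds. Let $\delta\in(0,1)$, $r\ge1$ and $k\ge C_0\delta^{-2}r\ln^4n$. Then there is a matrix $A$, consisting of $k$ rows of $H$ (repetitions allowed) scaled by $k^{-1/2}$, such that every principal submatrix of $A^\top A-I$ of order at most $r$ has operator norm at most $\delta$.*

The next assumption is used only in Theorem 1.2(2) and Corollary 1.3.

**Assumption 3.4.** For some $\kappa=\kappa(N)\le N$, there are a compressing hash family and a two-message private information retrieval (PIR) scheme (see [CMS99]), both running in time $\mathrm{poly}(N)$. Hash keys and values have $\mathrm{poly}(\kappa)$ bits. Retrieving a bit from a database of size $\mathrm{poly}(N)$ costs $\mathrm{poly}(\kappa,\log N)$ bits of communication. Circuits of size $\mathrm{poly}(N)$ have advantage $N^{-\omega(1)}$ in finding hash collisions, and in distinguishing PIR queries to two given positions.

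## 4 Main Result

We prove Theorem 1.1 in a slightly stronger form.

**Theorem 4.1.** *Theorem 1.1 holds. Its lower bound holds even if completeness is required only when $D\ge(1-\alpha)P$ pointwise for some $P\in\Pi$.*

Our hard distributions live on a set $\Omega=W\times\{\pm1\}$, which we identify with a subset of $[N]$. We are also given a map $\iota:W\to[n]$ whose fibers have equal size. For $f\in\{\pm1\}^n$, let $D_f$ be the uniform distribution on $\{(w,f_{\iota(w)}):w\in W\}$.

The first lemma embeds any set with small nondeterministic circuits into the tolerant version of an easy property.

**Lemma 4.2 (Embedding).** *Fix $\gamma\in(0,1)$. Let $N$ be sufficiently large, let $\alpha\in[1/\log N,1/5]$, and let $n$ be a power of two. Let $L\subseteq\{\pm1\}^n$ be nonempty and accepted by a nondeterministic circuit of size $S\le N^{1-\gamma}$. Then there are $W$, $\iota$ and a property $\Pi$ over $[N]$ such that:*

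1. *For every $\varepsilon\in(0,1)$, $\Pi$ has a non-tolerant proof system with proximity $\varepsilon$, $O(1/(\alpha\varepsilon^2))$ samples and $\mathrm{polylog}(N)/\varepsilon^2$ bits.*
2. *For every $f\in L$, there is a set $B\subseteq W$ of density at most $\alpha/2$ such that every distribution supported on $\{(w,f_{\iota(w)}):w\notin B\}$ is in $\Pi$.*
3. *If $g$ differs from every $f\in L$ in at least $0.45n$ coordinates, then $\Delta_{SD}(D_g,\Pi)\ge1/3$.*

The second lemma concerns noisy labels. Fix $\lambda\ge1$, let $\sigma(x)=1/(1+e^{-x})$, and for $X\in\mathbb R^n$ define
$$D^X(w,y)=\sigma\big(\lambda yX_{\iota(w)}\big)/|W|.$$

**Lemma 4.3 (Comparison).** *Fix a verifier that draws $s$ samples and receives at most $c\ge1$ bits. Let $\mathrm{val}(X)$ be its maximum acceptance probability on $D^X$, over all provers. Let $X,Y$ be centered Gaussian vectors, and let $M=\mathrm{Cov}(X)-\mathrm{Cov}(Y)$. Suppose $a,b\ge0$ are such that $|M_{ij}|\le a$ for all $i,j$, and $u^\top Mu\le b\|u\|_1^2$ for all $u\in\mathbb R^n$. Then*
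$$\mathbb E\,\mathrm{val}(X)\le1.08\Big(\mathbb E\,\mathrm{val}(Y)+\lambda^2s^2\,(a+10\,cb\ln N)\Big).$$

### 4.1 Proof of Theorem 4.1

For $n$ a power of two, put $k=\lfloor n/\log^2n\rfloor$ and
$$L=\{\mathrm{sign}(Hz):\ z\in\mathbb Z^n\text{ has at most }k\text{ nonzero entries, and }\|z\|_\infty\le n^4\}.$$
Guessing $z$ and applying the fast Walsh–Hadamard transform gives a nondeterministic circuit of size $O(n\log^2n)$. Take the largest $n$ for which this size is at most $N^{1-\gamma/2}$. Then $k=\Omega(N^{1-\gamma/2}/\log^4N)$.

Let $\Pi$ be given by Lemma 4.2, applied with $\gamma/2$ in place of $\gamma$. Item 1 of the lemma is the required upper bound. For the lower bound, suppose that a tolerant system has $cs^4<N^{1-\gamma}$. Set
$$\lambda=400/\alpha,\qquad \delta=1/(50\lambda^2s^2),\qquad r=\lceil10c\ln N\rceil.$$
We have $C_0\delta^{-2}\cdot2r\ln^4n=O(cs^4\log^9N)\le k$. Let $A$ be the matrix of Theorem 3.3 for order $2r$. Let $X=A^\top G$, where $G\sim\mathcal N(0,I_k)$, and let $Y\sim\mathcal N(0,(1+2\delta)I_n)$. Each $X_i$ has variance $1$.

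We will use the fact that a centered Gaussian $Z$ of variance at least $1$ satisfies $\mathbb Ee^{-\lambda|Z|}\le1/\lambda$.

**Claim 4.4.** $\mathbb E\,\mathrm{val}(X)\ge0.65$.

*Proof.* We can write $X=Hx$, where $x$ has at most $k$ nonzero entries and $\mathbb E\|x\|_1\le\sqrt k$. Round the entries of $n^2x$ to the nearest integers to obtain $z$, and let $f=\mathrm{sign}(Hz)$. By Markov's inequality, $f\in L$ with probability $1-o(1)$.

Since $\|Hz/n^2-X\|_\infty\le1/n$, we have $f_iX_i\ge|X_i|-2/n$. The mass that $D^X$ gives to labels that disagree with $f$ is therefore
$$\frac1n\sum_i\sigma(-\lambda f_iX_i)\le\frac2n\sum_ie^{-\lambda|X_i|}.$$
Its expectation is at most $\alpha/200$, so it is at most $\alpha/2$ with probability at least $0.99$.

Suppose both events occur. The $W$-marginal of $D^X$ is uniform, so $D^X$ gives mass at least $1-\alpha$ to the support described in Lemma 4.2(2). Conditioning on that support gives $P\in\Pi$ with $D^X\ge(1-\alpha)P$. By completeness, $\mathbb E\,\mathrm{val}(X)\ge0.98\cdot\frac23$. ∎

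**Claim 4.5.** $\mathbb E\,\mathrm{val}(Y)\le0.36$.

*Proof.* The string $g=\mathrm{sign}(Y)$ is uniformly random, and $|L|\le(n(2n^4+1))^k=2^{o(n)}$. By Hoeffding's inequality and a union bound, $g$ satisfies the hypothesis of Lemma 4.2(3) with probability $1-o(1)$.

Also $\mathbb E\,\Delta_{SD}(D^Y,D_g)\le1/\lambda$, so this distance is at most $\alpha/4\le1/20$ with probability at least $0.99$. Thus $\Delta_{SD}(D^Y,\Pi)\ge\frac13-\frac1{20}>\frac14$ with probability at least $0.98$, and soundness gives the claim. ∎

We now check the hypotheses of Lemma 4.3 for $M=A^\top A-(1+2\delta)I$. Its diagonal entries equal $-2\delta$, and its other entries are at most $\delta$ in absolute value. So we can take $a=2\delta$.

Given $u\in\mathbb R^n$, sort its coordinates by decreasing magnitude and cut them into blocks $u^{(1)},u^{(2)},\dots$ of size $r$ (the last may be shorter). Since $\|u^{(j+1)}\|_2\le\|u^{(j)}\|_1/\sqrt r$, we have $\sum_j\|u^{(j)}\|_2\le\|u\|_2+\|u\|_1/\sqrt r$. Applying the restricted isometry bound to each pair of blocks gives
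$$u^\top(A^\top A-I)u\le\delta\Big(\sum_j\|u^{(j)}\|_2\Big)^2\le2\delta\|u\|_2^2+\frac{2\delta}r\|u\|_1^2.$$
So we can take $b=2\delta/r$. Lemma 4.3 and Claim 4.5 now give
$$\mathbb E\,\mathrm{val}(X)\le1.08\,(0.36+4\delta\lambda^2s^2)=1.08\cdot0.44<0.65,$$
which contradicts Claim 4.4. ∎

## 5 Encoding a Proof in the Missing Elements

In this section we prove Lemma 4.2. We first construct a local test for $L$, and then show that holes restrict what the prover can say about the string being tested.

### 5.1 A Local Test

Consider the circuit whose input consists of $\lceil S/n\rceil$ strings of length $n$ and a witness. It checks that the strings are copies of a single $f$, and that the witness proves $f\in L$. The copies make up at least half of its input. Theorem 3.2 gives constraints on a string $\pi\in\{0,1\}^m$, where $n\le m\le S\cdot\mathrm{polylog}\,S$.

On input $(i,y)$, the *local test* checks a random constraint. It also checks that the $i$-th entry of a random copy represents $y$. The test reads $q=q_0+1$ bits, non-adaptively. For each $f\in L$, some string $\pi_f$ passes with probability $1$ on every input $(i,f_i)$.

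**Claim 5.1.** *Let $g$ be as in Lemma 4.2(3), and let $D$ be a distribution on $\Omega$ with $\Delta_{SD}(D,D_g)\le1/3$. For $(w,y)\sim D$, every $\pi$ fails the test on $(\iota(w),y)$ with probability at least $\eta_1=\min\{\eta/40,1/15\}$.*

*Proof.* If the input part of $\pi$ is more than $1/40$-far from satisfying the circuit, the constraint fails with probability at least $\eta/40$. Otherwise, the copies are on average $1/20$-close to some $f\in L$. The label check then fails with probability at least $0.4$ under $D_g$, and at least $0.4-\frac13=\frac1{15}$ under $D$. ∎

### 5.2 Holes Bind the Prover

Let $\mathbb F$ be a field whose size $Q$ is the least power of two exceeding $(\log N)^{8/\gamma}$. Set
$$h=\lceil Q^{1-\gamma/2}\rceil,\qquad t=\max\{2,\lceil\log m/\log h\rceil\},\qquad d=t(h-1).$$
Identify $[m]$ with a subset of a grid of side $h$ in $\mathbb F^t$. By interpolation, every $\pi\in\{0,1\}^m$ extends to a polynomial on $\mathbb F^t$ of total degree at most $d$. Throughout this section, a "polynomial" on an affine subspace has total degree at most $d$.

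Let $W=\mathbb F^t\times\mathbb F^2$. For large $N$,
$$d/Q\le1/\log^3N\qquad\text{and}\qquad2|W|\le2Q^4m^{1/(1-\gamma/2)}<N.$$
Since $|W|\ge n$ and both are powers of two, there is a map $\iota:W\to[n]$ with equal fibers. We write $\bot$ for the nonempty set $[N]\setminus\Omega$.

Fix a set $Z\subseteq\mathbb F$ of density $\zeta\in[\alpha/4,\alpha/2]$. Note that $d/(\zeta^2Q)=o(1)$. The *holes* of a polynomial $p$ on $\mathbb F^t$ are
$$B_p=\{(u,a,b)\in W:\ a\,p(u)+b\in Z\}.$$
They have density exactly $\zeta$ in $W$.

Suppose the prover has claimed that a polynomial $e$ is the restriction of $p$ to a line $\ell$. The verifier challenges this claim with the following **plane check**, using a private sample $(u,a,b)\in W$ that it has not used before.

1. The verifier sends a canonical description of the plane spanned by $\ell$ and $u$. If $u\in\ell$, it sends a fixed plane containing $\ell$.
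2. The prover returns a polynomial $E$ on this plane.
3. The verifier rejects if $E|_\ell\ne e$, or if $aE(u)+b\in Z$.

**Proposition 5.2.** *Suppose the sample comes from a distribution $\nu$ that is $1/3$-close to uniform on $W$. Then each line $\ell$ has a list $\mathcal E(\ell)$ of at most $800/\zeta$ polynomials, depending only on $\ell$ and $\nu$, with the following property. If $e\notin\mathcal E(\ell)$, every prover fails the plane check with probability at least $\zeta/400$.*

*Proof.* We construct short lists for points, then for planes, and finally for the line.

*Points.* Let $\varphi=\min\{1,|W|\nu\}$. Its average over $W$ is at least $2/3$. Call $u\in\mathbb F^t$ *good* if $\mathbb E_{a,b}\,\varphi(u,a,b)\ge1/3$, where $a,b$ are uniform. At least half of the points are good. For a good point $u$, define
$$\Lambda(u)=\big\{v\in\mathbb F:\ \mathbb E_{a,b}\big[\varphi(u,a,b)\cdot\mathbf 1(av+b\in Z)\big]<\zeta/6\big\}.$$
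The indicators $\mathbf 1(av+b\in Z)$, for $v\in\mathbb F$, are pairwise independent. Each has mean $\zeta$ and variance at most $\zeta$. For $v\in\Lambda(u)$, the indicator has covariance less than $-\zeta/6$ with $\varphi(u,\cdot,\cdot)$. That function has variance at most $1/4$, so Bessel's inequality gives $|\Lambda(u)|\cdot\zeta/36\le1/4$. Hence $|\Lambda(u)|\le9/\zeta$.

*Planes.* The $R=(Q^t-Q)/(Q^2-Q)$ planes containing $\ell$ partition the points off $\ell$. Call such a plane *good* if at least a quarter of its $Q^2-Q$ points off $\ell$ are good. At least $7/16$ of all points off $\ell$ are good, so at least $R/4$ planes are good.

Call a polynomial $E$ on a good plane *plausible* if $E(u)\in\Lambda(u)$ for at least $(Q^2-Q)/8\ge Q^2/9$ good points $u$ off $\ell$. Suppose a plane had $J=\lceil100/\zeta\rceil$ plausible polynomials. Any two of them agree on at most $dQ$ points. Their graphs would therefore cover at least
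$$JQ^2/9-J^2dQ/2\ \ge\ JQ^2/10\ \ge\ 10Q^2/\zeta$$
pairs $(u,v)$ with $v\in\Lambda(u)$. But the plane has at most $9Q^2/\zeta$ such pairs. So each good plane has at most $100/\zeta$ plausible polynomials.

*The line.* Let $\mathcal E(\ell)$ consist of the polynomials on $\ell$ that have a plausible extension to at least $R/8$ good planes. Counting pairs of a plane and a plausible polynomial gives $|\mathcal E(\ell)|\le800/\zeta$.

Now let $e\notin\mathcal E(\ell)$, and fix the prover's answer $E$ for each plane. We may assume that each answer extends $e$. On at least $R/8$ good planes, the answer is not plausible. Each of these planes has at least $(Q^2-Q)/8$ good points $u$ off $\ell$ with $E(u)\notin\Lambda(u)$. Since $\nu\ge\varphi/|W|$, each such point contributes at least $\zeta/(6Q^t)$ to the rejection probability. The total is at least
$$\frac R8\cdot\frac{Q^2-Q}8\cdot\frac{\zeta}{6Q^t}=\frac\zeta{384}\,(1-Q^{1-t})\ge\frac\zeta{400}.\qquad∎$$

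### 5.3 Proof of Lemma 4.2

We define the property through the protocol in Figure 1.

> **Figure 1: The basic protocol**
>
> **Verifier input:** sample access to $D$ over $[N]$.
>
> 1. **Sampling.** The verifier draws $q+1$ samples, and accepts if any of them lies in $\bot$. Otherwise, denote them by $(w_0,y_0),\dots,(w_q,y_q)$.
> 2. **Commitment.** The verifier sends a uniform point $z_0\in\mathbb F^t$. The prover returns a value $v_0\in\mathbb F$.
> 3. **Queries.** The verifier draws the positions $z_1,\dots,z_q$ that the local test reads on input $(\iota(w_0),y_0)$. It accepts if some $z_j$ equals $z_0$, and otherwise sends the positions. For each $j$, the prover returns a polynomial $e_j$ on the line $\ell_j$ through $z_0$ and $z_j$.
> 4. **Local test.** The verifier rejects unless $e_j(z_0)=v_0$ for every $j$, and the values $e_j(z_j)$ are bits that pass the local test.
> 5. **Plane checks.** For each $j\in[q]$, the verifier runs the plane check on $(\ell_j,e_j)$ with the sample $w_j$. It accepts if all the checks pass.

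The protocol communicates $\mathrm{polylog}\,N$ bits. Let $\mathrm{rej}(D)$ be its minimum rejection probability over all provers. When $D(\Omega)>0$, Step 1 gives
$$\mathrm{rej}(D)=D(\Omega)^{q+1}\cdot\mathrm{rej}(D|_\Omega).\tag{1}$$

**Claim 5.3.** *Every $D$ as in Claim 5.1 has $\mathrm{rej}(D)\ge\eta_1\zeta/800$.*

*Proof.* The $W$-marginal of $D$ is $1/3$-close to uniform, so Proposition 5.2 applies. Say that $z_0$ *separates* a position $z$ if $z_0\ne z$ and, on the line $\ell$ through these points, the members of $\mathcal E(\ell)$ take distinct values at $z_0$.

Fix $z$. Conditioned on $z_0\ne z$ and on the line $\ell$, the point $z_0$ is uniform in $\ell\setminus\{z\}$. So $z_0$ fails to separate $z$ with probability at most
$$Q^{-t}+(800/\zeta)^2\,d/(Q-1)=o(1).$$

Fix a deterministic prover. After Step 2, define $\pi^*\in\{0,1\}^m$ as follows. Suppose that $z_0$ separates $z$, and that some $e\in\mathcal E(\ell)$ has $e(z_0)=v_0$ and $e(z)\in\{0,1\}$. Then $e$ is unique, and we set $\pi^*(z)=e(z)$. In all other cases we set $\pi^*(z)=0$.

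The input and coins of the local test are independent of $z_0$. By Claim 5.1, with probability at least $\eta_1-o(1)\ge\eta_1/2$, the string $\pi^*$ fails the test and $z_0$ separates every queried position.

Suppose this happens, and that the verifier does not reject in Step 4. Then $e_j(z_j)\ne\pi^*(z_j)$ for some $j$, which implies $e_j\notin\mathcal E(\ell_j)$. The sample $w_j$ is independent of the transcript so far and of the other samples. By Proposition 5.2, the $j$-th plane check rejects with probability at least $\zeta/400$. ∎

**The property.** Let $\tau=(2/3)^{q+1}\eta_1\zeta/800=\Theta(\alpha)$, and define
$$\Pi=\{D:\ \mathrm{rej}(D)\le\tau\cdot D(\bot)\}.$$
The right-hand side ensures that a distribution which nearly satisfies the inequality is close to one that satisfies it.

**Item 2.** Let $p$ be a polynomial extending $\pi_f$, and let $B=B_p$. Suppose $D$ is supported on $\{(w,f_{\iota(w)}):w\notin B\}$. A prover who answers according to $p$ is never rejected, so $D\in\Pi$.

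**Item 3.** Suppose $\Delta_{SD}(D,D_g)\le1/3$. Then $D(\Omega)\ge2/3$. Since $D|_\Omega\ge D$ pointwise on $\Omega$, we also have $\Delta_{SD}(D|_\Omega,D_g)\le1/3$. Equation (1) and Claim 5.3 give $\mathrm{rej}(D)\ge\tau>\tau D(\bot)$, so $D\notin\Pi$.

**Item 1.** Suppose $D$ is $\varepsilon$-far from $\Pi$. Every distribution supported on $\bot$ is in $\Pi$, so $D(\Omega)\ge\varepsilon$. Obtain $D'$ by removing mass $\varepsilon/2$ proportionally from $\Omega$ and adding it to $\bot$. Then $D'\notin\Pi$, and Equation (1) gives
$$\mathrm{rej}(D)\ge\mathrm{rej}(D')>\tau\,(D(\bot)+\varepsilon/2).\tag{2}$$

The verifier first uses $O(\varepsilon^{-2})$ samples to compute an estimate $\widehat b$ that is within $\varepsilon/8$ of $D(\bot)$ with probability $0.95$. It then runs the basic protocol $T=\lceil1280/(\tau\varepsilon^2)\rceil$ times in sequence. It accepts if at most $T\tau(\widehat b+\varepsilon/4)$ runs reject.

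If $D\in\Pi$ and the prover plays each run optimally, the number of rejections is binomial with mean at most $T\tau D(\bot)$. If $D$ is $\varepsilon$-far, then by (2), for any prover, this number stochastically dominates a binomial with mean $T\tau(D(\bot)+\varepsilon/2)$. Both binomials have variance at most $T\tau$. By Chebyshev's inequality, each deviates from its mean by $T\tau\varepsilon/8$ or more with probability at most $0.05$. The verifier thus errs with probability at most $0.1$, and its costs are as claimed. ∎

**Remark 5.4.** In the basic protocol, the verifier has circuit size $\mathrm{poly}(N)$ and sends $O(\log N)$ bits. For each $D$, an optimal prover is therefore a table of size $\mathrm{poly}(N)$. In particular, Theorem 1.2(2) applies to $\Pi$, and the honest prover in Corollary 1.3 has size $\mathrm{poly}(N)$.

## 6 A Comparison Inequality for Interactive Proofs

In this section we prove Lemma 4.3.

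### 6.1 Smoothing the Protocol Tree

We may assume that the verifier draws its samples $x=(x_1,\dots,x_s)\in\Omega^s$ at the start, and that the prover sends one bit at a time. Arrange the partial transcripts in a tree.

For a leaf $v$, let $A_v(x)$ be the probability that the verifier, holding $x$ and receiving the prover's bits in $v$, sends its own messages in $v$ and accepts. Put
$$p_X(x)=\prod_jD^X(x_j),\qquad F_v(X)=\sum_xp_X(x)A_v(x).$$
Taking sums at verifier nodes and maxima at prover nodes yields $\mathrm{val}(X)$ at the root.

Let $\beta=10c$. For an internal node $v$ with children $v'$, we instead define
$$F_v=\sum_{v'}F_{v'}\ \ \text{at verifier nodes},\qquad F_v=\Big(\sum_{v'}F_{v'}^\beta\Big)^{1/\beta}\ \ \text{at prover nodes}.$$
Let $F$ be the function at the root. Every path has at most $c$ prover nodes, each with at most two children. Hence
$$\mathrm{val}\le F\le2^{c/\beta}\,\mathrm{val}\le1.08\,\mathrm{val}.\tag{3}$$

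Since $D^X$ has full support on $\Omega$, each $F_v$ is either identically zero, or positive and smooth. We delete the nodes of the first kind. If this deletes the root, the lemma is trivial.

### 6.2 Bounding the Hessian

**Proposition 6.1.** *At every point of $\mathbb R^n$, we have $\langle M,\nabla^2F\rangle\le2\lambda^2s^2\,(a+\beta b\ln N)\cdot F$.*

*Proof.* Fix the point $X$. Draw a random path from the root as follows. At a verifier node $v$, move to the child $v'$ with probability $F_{v'}/F_v$. At a prover node, move to $v'$ with probability $(F_{v'}/F_v)^\beta$. On reaching a leaf $v$, draw $x$ with probability $p_X(x)A_v(x)/F_v$, and draw a uniform index $J\in[s]$.

Write $m_v=\nabla F_v/F_v$ and $G_v=\nabla^2F_v/F_v$. Differentiating the recursion gives $m_v=\mathbb E[m_{v'}\mid v]$ at every internal node. At a verifier node, it also gives $G_v=\mathbb E[G_{v'}\mid v]$. At a prover node,
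$$\nabla^2\ln F_v=\mathbb E[\nabla^2\ln F_{v'}\mid v]+\beta\,\mathrm{Cov}(m_{v'}\mid v).$$
Since $G_v=\nabla^2\ln F_v+m_vm_v^\top$, this means that $G_v=\mathbb E[G_{v'}\mid v]+(\beta-1)\,\mathrm{Cov}(m_{v'}\mid v)$. Summing along the path,
$$\frac{\nabla^2F}F=\mathbb E\,G_{\rm leaf}+(\beta-1)\,\mathbb E\sum_{\text{prover steps }v\to v'}(m_{v'}-m_v)(m_{v'}-m_v)^\top.\tag{4}$$

*The leaf term.* For $\omega\in\Omega$, let $\xi(\omega)=\nabla\ln D^X(\omega)$. This vector has one nonzero coordinate, of absolute value at most $\lambda$. The matrix $\nabla^2\ln D^X(\omega)$ has one nonzero entry, of absolute value at most $\lambda^2/4$. The absolute values of the entries of $\nabla^2p_X(x)/p_X(x)$ therefore sum to at most $\lambda^2s^2+\lambda^2s/4\le2\lambda^2s^2$. Each $G_{\rm leaf}$ is an average of such matrices, so
$$\langle M,\mathbb E\,G_{\rm leaf}\rangle\le2a\lambda^2s^2.$$

*The martingale term.* Let $\mu_v$ be the law of $x_J$, given that the path visits $v$. Then $m_v=s\sum_\omega\mu_v(\omega)\xi(\omega)$. This holds at the leaves by differentiation, and at the other nodes by averaging. Consequently,
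$$\|m_{v'}-m_v\|_1\le\lambda s\,\|\mu_{v'}-\mu_v\|_1.$$
By Pinsker's inequality and the chain rule for mutual information,
$$\mathbb E\sum_{\text{all steps}}\|\mu_{v'}-\mu_v\|_1^2\le2\,\mathbb E\sum_{\text{all steps}}\mathrm{KL}(\mu_{v'}\|\mu_v)=2\,I(x_J;\text{path})\le2\ln N.$$
Since $u^\top Mu\le b\|u\|_1^2$, the inner product of $M$ with the second term of (4) is at most $2\beta b\lambda^2s^2\ln N$. Adding the two bounds proves the proposition. ∎

### 6.3 Proof of Lemma 4.3

The same calculation shows that $F$ has bounded first and second derivatives. Take $X$ and $Y$ to be independent. Gaussian integration by parts gives the interpolation identity
$$\mathbb EF(X)-\mathbb EF(Y)=\frac12\int_0^1\mathbb E\,\Big\langle M,\ \nabla^2F\big(\sqrt\theta\,X+\sqrt{1-\theta}\,Y\big)\Big\rangle\,d\theta.$$
By Proposition 6.1 and the bound $F\le1.08$, the right-hand side is at most $1.08\,\lambda^2s^2(a+10cb\ln N)$. The lemma now follows from (3). ∎

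## 7 Making Proofs Tolerant

We now prove Theorem 1.2. By sequential repetition, we may assume that the given system has error at most $0.1$, with $s'=O(s)$ samples and $O(c)$ bits.

### 7.1 Repairing the Samples (Item 1)

Let $T=\lceil100Ns'/\rho\rceil$. The prover specifies a *repair map* $K:[N]\times[T]^2\to[N]$. Let $K(D)$ be the law of $K(x,r)$, where $x\sim D$ and $r$ is uniform.

Using $O(\rho^{-2})$ samples, the verifier estimates $\Pr[K(x,r)\ne x]$ to within $\rho/10$, with success probability $0.99$. It rejects if the estimate exceeds $\varepsilon_c+\rho/2$. Otherwise it runs the given system on $K(D)$, using fresh samples.

**Soundness.** Let $D$ be $(\varepsilon_c+\varepsilon+\rho)$-far from $\Pi$, and let $K$ be any map. If $\Pr[K(x,r)\ne x]>\varepsilon_c+\rho$, the first test rejects with probability at least $0.99$. Otherwise $K(D)$ is within $\varepsilon_c+\rho$ of $D$, and hence $\varepsilon$-far from $\Pi$. In both cases the verifier accepts with probability at most $0.1$.

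**Completeness.** Choose $P\in\Pi$ with $\Delta_{SD}(D,P)\le\varepsilon_c+\rho/4$. Consider the rule that keeps $x$ with probability $\min\{1,P(x)/D(x)\}$, and otherwise draws from the distribution proportional to $\max\{P-D,0\}$. It maps $D$ to $P$, and it changes $x$ with probability $\Delta_{SD}(D,P)$.

Round the $2N$ probabilities in this rule to multiples of $1/T$, keeping the replacement distribution normalized. This gives a repair map described by $O(N\log T)$ bits. For each $x$, the law of the output moves by at most $2N/T\le\rho/(50s')$. The prover sends this map and then acts as the honest prover for $P$. The verifier accepts with probability at least $0.9-0.02-0.01$. ∎

### 7.2 Computational Soundness (Item 2)

The verifier sends a hash key. Instead of sending $K$, the prover sends the root of a hash tree over its table, which has $U=NT^2=\mathrm{poly}(N)$ entries. For each of its $O(s+\rho^{-2})$ pairs $(x,r)$, the verifier uses PIR to retrieve $K(x,r)$ and its authentication path. It rejects if any path is invalid, and otherwise continues as in Section 7.1. Completeness and the communication bound are immediate.

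For soundness, fix a far distribution $D$ and a prover of size $\mathrm{poly}(N)$. Once the root is sent, define a map $K^*$ as follows. Run the retrieval phase $100U$ times independently, each time from the same prover state. Record the first validly opened value at each position, and fill the remaining positions arbitrarily.

These runs and the real run are exchangeable. At most $U$ of them can validly open a position that no other run validly opens. So the real run validly opens an unrecorded position with probability at most $0.01$. If it validly opens a recorded position to a different value, we have found a hash collision.

Now modify the verifier so that it ignores the PIR answers and reads its values from $K^*$. The real acceptance probability exceeds the modified one by at most $0.01+o(1)$. The modified experiment never decodes the PIR answers of the real run. It can also be implemented by a circuit of size $\mathrm{poly}(N)$, up to negligible error in sampling from $D$. By PIR privacy and a hybrid argument, replacing the real run's queries with queries to a fixed position changes the acceptance probability by $o(1)$.

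After this replacement, the prover's state and the map $K^*$ are jointly independent of the verifier's pairs $(x,r)$. The soundness analysis of Section 7.1 applies, since it allows an arbitrary map. The real verifier therefore accepts with probability at most $0.11+o(1)$. ∎

### 7.3 Restoring Removed Mass (Item 3)

The prover sends a list of $50(s')^2$ elements of $[N]$. Let $\widehat R$ be the distribution of a uniformly chosen entry of the list. The verifier runs the given system on $(1-\varepsilon_c)D+\varepsilon_c\widehat R$, choosing the entries privately.

**Soundness.** For every list, this mixture is within $\varepsilon_c$ of $D$. If $D$ is $(\varepsilon_c+\varepsilon)$-far from $\Pi$, the mixture is $\varepsilon$-far from $\Pi$.

**Completeness.** If $P\ge(1-\varepsilon_c)D$, we can write $P=(1-\varepsilon_c)D+\varepsilon_cR$ for some distribution $R$. The prover fills the list with independent draws from $R$. It then ignores the list and acts as the honest prover for $P$.

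The verifier picks some entry twice with probability at most $0.01$. Averaged over the list, its samples are therefore $0.01$-close to $s'$ independent samples from $P$. It accepts with probability at least $0.89$. ∎
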